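# The Price of Persistence: A Speed Limit for Persistent Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

*Persistent sampling* (PS) is a variant of *sequential Monte Carlo* (SMC) that resamples from every particle it has ever produced. The larger pool is intended to shorten the *Markov chain Monte Carlo* (MCMC) runs. We ask how many particles it takes to replace an MCMC step, and find that the exchange rate is exponential. If a move changes the log-likelihood by at most $\Delta$, then a run with $M$ particles in total raises its best log-likelihood by only $O((\Delta+\Delta^2)\log M)$. This holds for every model and every adaptive annealing schedule, however fine. For a $d$-dimensional Gaussian target with $k$ random-walk Metropolis steps per move, we show that the smallest budget with which PS can estimate the evidence lies between $e^{cd/k}$ and $d^Ce^{Cd/k}$. Polynomial cost is therefore possible exactly when $k$ is at least of order $d/\log d$, whereas standard SMC has polynomial cost with $k=1$. Finally, we prove that discounting past iterations geometrically removes the obstruction.

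## 1 Introduction

SMC samplers carry a population of particles from the prior to the posterior through a ladder of tempered distributions (Neal, 2001; Del Moral et al., 2006). Their MCMC kernels need not mix at any single temperature. Each particle descends from the preceding generation, so MCMC effort accumulates along its lineage, and a slow kernel can be offset by a finer ladder.

Karamanis and Seljak (2024) introduced PS, which keeps all earlier generations. It weights them by the balance heuristic of Veach and Guibas (1995), substituting its own estimates for the unknown normalizing constants, and draws parents from the entire pool. The method has since been applied to gravitational-wave inference (Williams et al., 2025). Its authors argue that parents drawn from a large pool are less correlated and therefore need less MCMC. Moreover, the *effective sample size* (ESS) target of PS can be raised without bound, which enlarges the pool and refines the ladder at once.

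This suggests a question: **can a larger pool or a finer ladder compensate for short MCMC runs in PS?** We show that they can do so only at exponential cost. The weights of PS make each particle reproduce according to a clock attached to its likelihood level. If that clock advanced by much more than $\log M$, the particle would have more descendants than the pool contains. The population can therefore climb only about $\log M$ moves until the temperature changes appreciably, no matter how many iterations are spent. We turn this observation into a non-asymptotic lower bound, prove an upper bound with the same exponent up to a constant, and give a simple remedy.

The analysis of Karamanis and Seljak (2024) concerns a fixed number of iterations, uniformly ergodic kernels and a growing number of particles. We know of no earlier result quantifying what short moves cost PS. For standard and waste-free SMC, finite-sample upper bounds are given by Schweizer (2012), Marion et al. (2023) and Le Fay et al. (2026). Fine ladders are studied by Beskos et al. (2014) and by Patel et al. (2026), who find that one MCMC step per temperature is the best allocation for annealed importance sampling. We show that this allocation is exponentially expensive for PS. Our lower bound has relatives outside SMC. Reproduction clocks go back to the embedding of urns in branching processes (Athreya and Karlin, 1968), and uniform resampling from the past produces trees of logarithmic height (Pittel, 1994). Rates of adaptation that are roughly logarithmic in the population size are known in population genetics (Yu et al., 2010; Kelly, 2013). There the strength of selection is a given parameter, whereas in PS it is generated by random normalizing constants and an arbitrary adaptive schedule. Our upper bound follows the strategy of proving $L^2$ stability of a linear propagator, as in Schweizer (2012), and uses the spectral profile estimates of Goel et al. (2006) and Andrieu et al. (2024).

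Section 2 describes PS. Section 3 states the general results and the remedy. Section 4 determines the cost of PS on a Gaussian target, and Section 5 discusses consequences and limitations. Proofs are in Appendix A.

## 2 Background

Let $\pi$ be the prior and $\ell=\log\mathcal L$ a finite log-likelihood. For $0=\beta_1\le\dots\le\beta_T=1$, write
$$
\mathcal Z_t=\pi(e^{\beta_t\ell}),\qquad g_t=e^{\beta_t\ell}/\mathcal Z_t,\qquad p_t(d\theta)=g_t(\theta)\,\pi(d\theta).
$$
The posterior is $\mathcal P=p_T$ and the evidence is $\mathcal Z=\mathcal Z_T<\infty$. The letters $c$ and $C$ denote positive absolute constants.

### 2.1 Persistent Sampling

Iteration $t$ produces $N$ particles $\theta_t^1,\dots,\theta_t^N$. The first $t_0\ge1$ iterations have $\beta_t=0$ and $\hat{\mathcal Z}_t=1$, and draw independently from the prior. Each later iteration applies three steps to the *pool* $\mathcal X_t=\{\theta_s^i:s<t,\ i\le N\}$, counted with multiplicity.

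**Reweighting.** For a log-likelihood level $x\in\mathbb R$, set
$$
\hat S_t(x)=\sum_{s<t}\frac{e^{\beta_sx}}{\hat{\mathcal Z}_s},\qquad
\hat{\mathcal Z}_t=\frac1N\sum_{\theta\in\mathcal X_t}\frac{e^{\beta_t\ell(\theta)}}{\hat S_t(\ell(\theta))},\qquad
r_t(x)=\frac{e^{\beta_tx}}{\hat{\mathcal Z}_t\,\hat S_t(x)}. \tag{1}
$$
These are the formulas of Karamanis and Seljak (2024) after cancelling the factors $t-1$.

**Resampling.** Draw $N$ parents independently from $\mathcal X_t$, choosing $\theta$ with probability $r_t(\ell(\theta))/N$. Thus $r_t(x)$ is the expected number of children of a particle at level $x$.

**Moving.** Move each parent independently with a Markov kernel $K_t$, and add the results to the pool.

The outputs are $\hat{\mathcal Z}_T$ and the posterior estimates $\hat f=N^{-1}\sum_{\theta\in\mathcal X_T}r_T(\ell(\theta))f(\theta)$.

### 2.2 Adaptation and Budget

In the lower bounds, the nondecreasing temperatures, the kernels and the decision to stop may depend on the past in any way. This includes ESS-based schedules with any threshold, and further sampling at $\beta=1$. We let $\mathcal F_t$ contain everything known just before the resampling of iteration $t$, including $\beta_t$, $K_t$ and whether the run has ended. A run has *budget* $M\ge2$ if $NT\le M$ almost surely. Its *record* is
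$$
m_t=\max_{\theta\in\mathcal X_t}\ell(\theta),
$$
so $m_{T+1}$ is the best log-likelihood in the final pool.

## 3 Method

### 3.1 Reproduction Clocks

We call $\psi_t(x)=\log\hat S_t(x)$ the *clock* at level $x$. Three facts follow directly from Eq. (1):
$$
\psi_{t+1}(x)-\psi_t(x)=\log(1+r_t(x)),\qquad r_t\text{ is nondecreasing},\qquad \sum_{\theta\in\mathcal X_t}r_t(\ell(\theta))=N. \tag{2}
$$
For the second, note that $1/r_t(x)$ is a positive combination of the functions $e^{-(\beta_t-\beta_s)x}$ with $s<t$.

The first fact says that a particle has about one child per unit of its own clock, when the increments are small. Adding iterations subdivides the clock but need not advance it.

### 3.2 The Speed Limit

**Theorem 1 (Speed Limit).** *Consider a run with budget $M$. Let $\Delta>0$, $\lambda\ge\log(2M)$ and $z=150\Delta\lambda$. Let $t_0<s\le u\le T+1$ be stopping times and let $x$ be $\mathcal F_s$-measurable. Suppose that for $s\le t<u$ we have $\beta_t\le\beta_s+1/(6\Delta)$, and that $K_t$ satisfies Condition 1 below. Then, on the event $\{m_s\le x\}$,*
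$$
\mathbb P(m_u>x+z\mid\mathcal F_s)\le7Me^{-\lambda}.
$$

**Condition 1 (Moves of size $\Delta$ on the band $[x,x+z]$).** Let $\chi(y)=1+e^{(y-x)/\Delta}$ and $\theta'\sim K_t(\theta,\cdot)$.

1. If $\ell(\theta)\le x+z$, then $\mathbb E\,\chi(\ell(\theta'))\le3\chi(\ell(\theta))$.
2. If $x\le\ell(\theta)\le x+z$, then $\mathbb P(\ell(\theta')\ge\ell(\theta)-\Delta)\ge1/2$.

The first part limits upward moves and the second limits downward moves. Neither invariance nor mixing is required.

**Corollary 1 (Bounded Moves).** *Suppose every move changes $\ell$ by at most $\Delta$ in absolute value. Then, for $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
m_{T+1}\le m_{t_0+1}+150\,\Delta\,(6\Delta+1)\log(7M^2/\delta).
$$

**Interpretation:** The mean log-likelihood rises from prior to posterior by $\int_0^1\operatorname{Var}_\beta(\ell)\,d\beta$. To keep up, a single move must be able to change $\ell$ by about one standard deviation, up to a factor $\sqrt{\log M}$. For example, suppose a move consists of $k$ single-site updates, each changing $\ell$ by $O(1)$. Gaining log-likelihood of order $d$ then requires $\log M=\Omega(d/k^2)$.

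### 3.3 Accuracy with Slow Kernels

The next result shows that enough particles do compensate for short moves.

**Theorem 2 (Accuracy with Slow Kernels).** *Let $t_0=1$, let the ladder and kernels be deterministic, and let $K_t$ leave $p_t$ invariant. Under Conditions 2 and 3, for $|f|\le1$ and $\varepsilon\in(0,1)$,*
$$
\mathbb P\Big(\big|\hat{\mathcal Z}_T/\mathcal Z-1\big|>\varepsilon\ \text{ or }\ |\hat f-\mathcal P(f)|>\varepsilon\Big)\le\frac{1620\,A\,T^6}{\varepsilon\sqrt N}. \tag{3}
$$

**Condition 2 (Overlap).** For $2\le t\le T$, $g_t\le2g_{t-1}$.

**Condition 3 (Escape from small sets).** There is $A\ge1$ such that, for $2\le t\le T$ and all $h\in L^2(p_t)$,
$$
p_t\big((K_th)^2\big)\le\tfrac18\,p_t(h^2)+A\,p_t(|h|)^2 .
$$
This asks the kernel to spread out functions concentrated on sets of probability much smaller than $1/A$. It does not require a spectral gap.

### 3.4 Discounted Persistent Sampling

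The speed limit arises because the pool never loses weight. Let $\nu_t=N^{-1}\sum_i\delta_{\theta_t^i}$, and regard $\hat S_t$ and $r_t$ as functions of $\theta$ through $\ell$. Starting from $\mu_2=\nu_1$ and $\hat S_2=1$, define
$$
\hat{\mathcal Z}_t=\mu_t\big(e^{\beta_t\ell}/\hat S_t\big),\qquad
\mu_{t+1}=q\mu_t+\omega\nu_t,\qquad
\hat S_{t+1}=q\hat S_t+\omega\,e^{\beta_t\ell}/\hat{\mathcal Z}_t. \tag{4}
$$
Parents are drawn from the probability measure $r_t\mu_t$, where $r_t=e^{\beta_t\ell}/(\hat{\mathcal Z}_t\hat S_t)$, and $\hat f=\mu_T(r_Tf)$.

The choice $q=\omega=1$ is PS. We call the choice $0\le q<1$, $\omega=1-q$ *discounted PS*. It averages over about $1/(1-q)$ generations, needs no extra likelihood evaluations, and reduces to standard SMC at $q=0$. Forgetting old samples is a familiar device in adaptive free energy estimation (Predescu et al., 2021).

**Theorem 3 (Discounting).** *Consider discounted PS with a deterministic ladder and deterministic $p_t$-invariant kernels. Suppose that, for some $\gamma\in(0,1]$, all $2\le t\le T$ and all $h\in L^2(p_t)$,*
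$$
\operatorname{Var}_{p_t}(K_th)\le(1-\gamma)\operatorname{Var}_{p_t}(h),\qquad g_t\le\big(1+(1-q)\gamma\big)\,g_{t-1}.
$$
*Then Eq. (3) holds with $A=1$.*

With any fixed discount, a finer ladder therefore offsets an arbitrarily small spectral gap.

## 4 Gaussian Benchmark

We now take
$$
\pi=\mathcal N(0,I_d),\qquad \ell(\theta)=-|\theta|^2/2,\qquad d\ge2 .
$$
The tempered targets are $\mathcal N(0,I_d/(1+\beta))$, and $\mathcal Z=2^{-d/2}$. Each move consists of $k$ *random-walk Metropolis* (RWM) steps with proposal $\mathcal N(\theta,\varsigma_t^2I_d/d)$. The scale $\varsigma_t\in(0,3]$ may be any $\mathcal F_t$-measurable choice. This range contains the optimal scale $2.38/\sqrt{1+\beta_t}$ of Roberts et al. (1997).

### 4.1 Failure Below the Threshold

**Theorem 4 (Evidence Deficit).** *There is an absolute constant $c>0$ with the following property. Suppose $k\log M\le cd$, and put*
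$$
D=\min\Big\{d,\ \frac{d^{3/2}}{k\sqrt{\log M}}\Big\}.
$$
*Then every run of PS with budget $M$ satisfies, with probability at least $1-1/M$,*
$$
\log\hat{\mathcal Z}_T\le\log\mathcal Z-cD\qquad\text{and}\qquad \mathcal P\big(\{\theta:\ell(\theta)\le m_{T+1}\}\big)\le e^{-cD^2/d}.
$$

**Interpretation:** When the particles lag behind the target by $G$ in log-likelihood, $k$ RWM steps change $\ell$ by about $\Delta=\sqrt k+kG/d$. Keeping pace requires $\Delta^2\log M$ to be of order $d$, which forces a lag of order $D$. The second inequality says that almost all posterior mass has higher likelihood than every particle in the pool. No reweighting of the pool can then approximate the posterior.

### 4.2 The Exchange Rate

Call a run *successful* if $\mathbb P(|\hat{\mathcal Z}_T/\mathcal Z-1|\le1/4)\ge3/4$. Let $M^*(d,k)$ be the smallest budget of a successful run of PS, over all $N$, $t_0$, adaptive schedules and scales.

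**Theorem 5 (Exchange Rate).** *There are absolute constants $c,C>0$ such that, for all $d\ge2$ and $k\ge1$,*
$$
e^{cd/k}\le M^*(d,k)\le d^Ce^{Cd/k}.
$$
*In contrast, for every $q\in[0,1)$, discounted PS has a successful run with $k=1$ and budget at most $(d/(1-q))^C$.*

In particular, $\log M^*(d,k)$ is of exact order $d/k$ throughout the range $1\le k\le d/\log d$. With a bounded number of steps per move, PS needs $e^{\Theta(d)}$ particles, as does importance sampling directly from the prior.

## 5 Discussion

Persistence changes how MCMC effort is used. Standard SMC can spread that effort thinly over many temperatures. On the Gaussian benchmark, PS with a polynomial budget must spend a full relaxation time, up to a logarithmic factor, inside each move. Raising the ESS target cannot avoid this, since Theorem 4 covers every schedule. When a kernel is slow, the results favour longer moves or a discounted pool. They also suggest monitoring the change in log-likelihood per move alongside the ESS.

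These conclusions do not conflict with the experiments of Karamanis and Seljak (2024). Those use at most 51 dimensions and at least 25 steps per move, far outside the regime of Theorem 4. Our results concern what happens when the dimension grows and the moves are not lengthened accordingly.

The analysis has limitations. We assume multinomial resampling and nondecreasing temperatures. Theorem 4 uses isotropic proposals, which have the correct shape for the target, and does not cover estimated covariance matrices. The upper bounds use deterministic ladders, and their constants and polynomial factors are crude. We have not shown that the deficit $D$ is attained, or that the ESS rule achieves the upper bound of Theorem 5. It also remains to be seen whether a waste-free version of PS obeys the same limit.

## Appendix A Proofs

### A.1 The Speed Limit

**Proof of Theorem 1.** We work conditionally on $\mathcal F_s$, on the event $\{m_s\le x,\ s<u\}$. Put $H=\Delta\lambda$ and define
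$$
\sigma=\inf\{t\in(s,u]:m_t>x+H\},\qquad \tau=\inf\{t\in(s,u]:m_t>x+z\},
$$
with $\inf\emptyset=\infty$. Then $\sigma\le\tau$, and we must bound $\mathbb P(\tau<\infty)$. For $t\ge\sigma$, write $\Psi_t(y)=\psi_t(y)-\psi_\sigma(y)$. We compare the time elapsed on the clocks at the two ends of the band.

**The two clocks stay close.** The pool $\mathcal X_s$ has $N(s-1)$ members, all at levels at most $x$. Eq. (2) therefore gives $r_s(x)\ge1/(s-1)$. Hence the last term $e^{\beta_sx}/\hat{\mathcal Z}_s$ of the sum $\hat S_{s+1}(x)$ is at least a fraction $1/s$ of that sum. Keeping only this term at level $x+z$ gives
$$
\psi_{s+1}(x+z)-\psi_{s+1}(x)\ge\beta_sz-\log s\ge\beta_sz-\lambda .
$$
By Eq. (2), $\psi_t(x+z)-\psi_t(x)$ is nondecreasing in $t$, so the same lower bound holds at $t=\sigma$. On the other hand, Eq. (1) gives $\psi_\tau(x+z)-\psi_\tau(x)\le\beta_{\tau-1}z$. Subtracting, on $\{\tau<\infty\}$,
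$$
\Psi_\tau(x+z)\le\Psi_\tau(x)+\frac z{6\Delta}+\lambda. \tag{5}
$$

**The lower clock cannot advance far.** Let
$$
\varphi(y)=\min\{1,e^{(y-x-H)/\Delta}\},\qquad Y_t=\sum_{\theta\in\mathcal X_t}\varphi(\ell(\theta)).
$$
For $t\ge\sigma$ we have $1\le Y_t\le M$. Fix $\sigma\le t<\tau\wedge u$.

Particles below level $x$ contribute at most $Me^{-\lambda}\le1/2$ to $Y_t$, so the others contribute at least $Y_t/2$. Each of the others lies in the band and has at least $r_t(x)$ children in expectation. By part 2 of Condition 1, the expected value of $\varphi$ for such a child is at least $1/(2e)$ times that of its parent.

Consequently $X=(Y_{t+1}-Y_t)/Y_t$ has conditional mean $b\ge r_t(x)/(4e)$. It is a sum of conditionally independent variables $X_i\in[0,1]$. Since $v^{X_i}\le1-(1-v)X_i$ for $v\in(0,1]$,
$$
\mathbb E\Big[\frac{Y_t}{Y_{t+1}}\,\Big|\,\mathcal F_t\Big]=\int_0^1\mathbb E[v^X\mid\mathcal F_t]\,dv\le\frac{1-e^{-b}}b\le\frac1{1+b/2}\le(1+r_t(x))^{-1/(8e)}.
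$$
The middle inequality is equivalent to $\tanh(b/2)\le b/2$, and the last follows from Bernoulli's inequality.

By Eq. (2), the process $Y_t^{-1}\exp(\Psi_t(x)/(8e))$, started at $\sigma$ and stopped at $\tau\wedge u$, is a nonnegative supermartingale. Its initial value is at most 1. As $Y_\tau\le M$, Markov's inequality gives
$$
\mathbb P\big(\tau<\infty,\ \Psi_\tau(x)>8e\lambda\big)\le Me^{-\lambda}. \tag{6}
$$

**Crossing the band requires the upper clock to advance.** Let $U_t=\sum_{\theta\in\mathcal X_t}\chi(\ell(\theta))$. Members of $\mathcal X_s$ contribute at most 2 each. A particle born in an iteration $s\le t<\sigma\wedge u$ has a parent with $\chi\le2e^\lambda$, so its expected contribution is at most $6e^\lambda$. There are at most $M$ particles, whence
$$
\mathbb E[U_\sigma;\ \sigma<\infty]\le6Me^\lambda .
$$
For $\sigma\le t<\tau\wedge u$, all particles lie at or below $x+z$. Part 1 of Condition 1 and the monotonicity of $r_t$ give
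$$
\mathbb E[U_{t+1}\mid\mathcal F_t]\le\big(1+3r_t(x+z)\big)U_t\le\big(1+r_t(x+z)\big)^3U_t .
$$
Thus $U_t\exp(-3\Psi_t(x+z))$ is a supermartingale on the same time interval. The probability that $\tau<\infty$ and its value at $\tau$ exceeds $e^{2\lambda}$ is at most $6Me^{-\lambda}$. Since $U_\tau\ge e^{z/\Delta}$,
$$
\mathbb P\Big(\tau<\infty,\ \Psi_\tau(x+z)<\frac z{3\Delta}-\frac{2\lambda}3\Big)\le6Me^{-\lambda}. \tag{7}
$$

**Conclusion.** Suppose $\tau<\infty$ and neither of the events in Eqs. (6) and (7) occurs. Then Eq. (5) gives
$$
\frac z{3\Delta}-\frac{2\lambda}3\le8e\lambda+\frac z{6\Delta}+\lambda .
$$
This means $z\le(48e+10)\Delta\lambda<150\Delta\lambda$, a contradiction. ∎

**Proof of Corollary 1.** Condition 1 holds for every $x$, because $e<3$. Put $s_0=t_0+1$. Let $s_{j+1}$ be the first iteration with $\beta_t>\beta_{s_j}+1/(6\Delta)$, or $T+1$ if there is none. This divides the run into at most $\min\{6\Delta+1,M\}$ blocks. Apply Theorem 1 to each block, with $x=m_{s_j}$ and $\lambda=\log(7M^2/\delta)$, and take a union bound. ∎

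### A.2 Accuracy with Slow Kernels and with Discounting

We prove Theorems 2 and 3 together, using the recursion in Eq. (4). For Theorem 3, set $A=1$.

Define the deterministic counterparts of $\hat S_t$ and $r_t$, and a norm, by
$$
S_2=1,\qquad S_{t+1}=qS_t+\omega g_t,\qquad a_t=g_t/S_t,\qquad \|h\|_{(t)}^2=\pi(S_th^2).
$$
For PS, Condition 2 gives $a_t\le2$. For discounted PS, $a_t\le1+\gamma\le2$. Indeed, this holds at $t=2$, and by induction
$$
\frac1{a_{t+1}}\ge\frac{q/(1+\gamma)+\omega}{1+\omega\gamma}=\frac1{1+\gamma}.
$$

Let $\Xi_t(h)=\mu_t(h)-\pi(\hat S_th)$. Put $\xi_1=\Xi_2$, and $\xi_t(h)=\omega[\nu_t(h)-\mu_t(r_tK_th)]$ for $t\ge2$. The function $\hat S_tr_t$ is a multiple of $g_t$, so invariance gives $\pi(\hat S_tr_tK_th)=\pi(\hat S_tr_th)$. This yields the exact recursion
$$
\Xi_{t+1}(h)=\Xi_t(qh+\omega r_tK_th)+\xi_t(h). \tag{8}
$$

**Stability of the linear recursion.** Fix $2\le u\le T$ and a deterministic $h$ with $\|h\|_{(u)}\le1$. Put $h_u=h$ and $h_t=qh_{t+1}+\omega a_tK_th_{t+1}$ for $2\le t<u$. We claim that
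$$
\|h_t\|_{(t)}\le L:=3T\sqrt A. \tag{9}
$$
By invariance and the Cauchy–Schwarz inequality,
$$
\pi(S_t|h_t|)\le\pi(S_{t+1}|h_{t+1}|)\le\dots\le\pi(S_u|h|)\le\pi(S_u)^{1/2}. \tag{10}
$$
Write $v=h_{t+1}$, $F=p_t(v^2)$ and $F'=p_t((K_tv)^2)\le F$. Expanding the square,
$$
\|h_t\|_{(t)}^2-\|v\|_{(t+1)}^2=-q(1-q)\,\pi(S_tv^2)-\omega F+2q\omega\,p_t(vK_tv)+\omega^2p_t\big(a_t(K_tv)^2\big). \tag{11}
$$

For PS, use $2p_t(vK_tv)\le F/2+2F'$. The right side of Eq. (11) is then at most $4F'-F/2$, which is at most $4A\,p_t(|v|)^2$ by Condition 3. Since $g_t\le S_{t+1}$ and $\pi(S_u)\le T$, Eq. (10) bounds this by $4AT$.

For discounted PS, use $\pi(S_tv^2)\ge(1-\gamma)F$ and $2p_t(vK_tv)\le F+F'$. The right side of Eq. (11) is then at most
$$
\omega\,[\gamma F-(F-F')]\le\omega\gamma\,p_t(v)^2 .
$$
Since $g_t\le2S_{t+1}$ and $\pi(S_u)=1$, Eq. (10) bounds this by 4.

In both cases, summing over $t$ gives $\|h_t\|_{(t)}^2\le1+4AT^2\le L^2$.

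**Sampling noise.** Let $\epsilon_t=\mathcal Z_t/\hat{\mathcal Z}_t-1$ and $\eta=\varepsilon/(15T^2L)$, and define
$$
E_t=\{|\epsilon_s|\le\eta\text{ for all }s\le t\}\in\mathcal F_t .
$$
On $E_t$ we have $r_t\le\varrho a_t$, where $\varrho=(1+\eta)/(1-\eta)$ satisfies $\varrho^T\le2$. For deterministic $v\ge0$, induction on $t$ using Eq. (4) and invariance gives
$$
\mathbb E[\mu_t(v);E_{t-1}]\le\varrho^{t-2}\pi(S_tv).
$$
The new particles are conditionally independent with law $(r_t\mu_t)K_t$. Hence, for deterministic $v$ and $t\ge2$,
$$
\mathbb E[\xi_t(v)^2;E_t]\le\frac{\omega^2}N\,\mathbb E\big[\mu_t(r_tK_t(v^2));E_t\big]\le\frac{2\omega^2}N\,p_t(v^2)\le\frac2N\|v\|_{(t+1)}^2. \tag{12}
$$
The final bound also holds for $t=1$, where the particles are independent prior draws.

**The estimated normalizing constants.** Define
$$
e_t=\sup\big\{\mathbb E[|\Xi_t(v)|;E_{t-1}]:\ v\text{ deterministic},\ \|v\|_{(t)}\le1\big\}.
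$$
We can write $\hat S_t/S_t=1+\sum_{s<t}\epsilon_sw_s$. Here the $w_s$ are the shares of the components in the mixture $S_t$, so they are deterministic, nonnegative and sum to one. On $E_{t-1}$ we have the uniformly convergent expansion
$$
\frac{S_t}{\hat S_t}-1=\sum_{n\ge1}(-1)^n\sum_{s_1,\dots,s_n<t}\epsilon_{s_1}\cdots\epsilon_{s_n}\,w_{s_1}\cdots w_{s_n}.
$$
Each random coefficient has modulus at most $\eta^n$. Multiplying a function by $w_{s_1}\cdots w_{s_n}$ keeps it deterministic and does not increase its norm. Therefore
$$
\mathbb E\big[|\Xi_t((S_t/\hat S_t-1)v)|;E_{t-1}\big]\le e_t\|v\|_{(t)}\sum_{n\ge1}(\eta T)^n\le2\eta T\,e_t\|v\|_{(t)}. \tag{13}
$$
Since $r_t-a_t=a_t[\epsilon_t+(1+\epsilon_t)(S_t/\hat S_t-1)]$, it follows that
$$
\mathbb E\big[|\Xi_t((r_t-a_t)v)|;E_t\big]\le5\eta T\,e_t\|a_tv\|_{(t)}. \tag{14}
$$

Iterating Eq. (8) gives
$$
\Xi_u(h)=\sum_{t=1}^{u-1}\xi_t(h_{t+1})+\sum_{t=2}^{u-1}\Xi_t\big((r_t-a_t)\,\omega K_th_{t+1}\big).
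$$
Also $\|\omega a_tK_th_{t+1}\|_{(t)}^2\le2\omega^2p_t(h_{t+1}^2)\le2L^2$. Eqs. (9), (12) and (14) now give
$$
e_u\le TL\sqrt{2/N}+5\sqrt2\,\eta T^2L\max_{2\le t<u}e_t ,
$$
where an empty maximum is zero. The coefficient of the maximum is below $1/2$. By induction, $e_u\le3TL/\sqrt N$ for all $u\le T$.

**Conclusion.** For $|f|\le1$, put
$$
R_t(f)=\mu_t(g_tf/\hat S_t)-p_t(f)=\Xi_t\big(a_tf\,S_t/\hat S_t\big).
$$
Since $\|a_tf\|_{(t)}\le\sqrt2$, Eq. (13) gives $\mathbb E[|R_t(f)|;E_{t-1}]\le2e_t\le6TL/\sqrt N$.

Now $R_t(1)=\hat{\mathcal Z}_t/\mathcal Z_t-1$, and $|R_t(1)|\le\eta/2$ implies $|\epsilon_t|\le\eta$. Consider the first of the $T$ quantities $R_2(1),\dots,R_T(1),R_T(f)$ whose modulus exceeds $\eta/2$. If its time index is $t$, then $E_{t-1}$ holds. The probability that such a quantity exists is therefore at most
$$
T\cdot\frac2\eta\cdot\frac{6TL}{\sqrt N}=\frac{1620AT^6}{\varepsilon\sqrt N}.
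$$
Otherwise the relative error of the evidence is at most $\varepsilon$, and so is $|\hat f-\mathcal P(f)|$, because $\hat f=(\mathcal P(f)+R_T(f))/(1+R_T(1))$. ∎

### A.3 Evidence Deficit

Write $\bar\ell(\beta)=-d/(2(1+\beta))$ for the mean log-likelihood at temperature $\beta$. Let $P$ be one RWM step at that temperature, with scale $\varsigma\le3$.

**Lemma 1.** *There is an absolute constant $C_1\ge1$ with the following property. Suppose that*
$$
C_1\big(\sqrt k+kG/d\big)\le\Delta\le\sqrt d\le G\le d/128,\qquad [x,x+z]\subset[\bar\ell(\beta)-8G,\ \bar\ell(\beta)+8G].
$$
*Then $P^k$ satisfies Condition 1.*

**Proof.** The hypotheses imply $\Delta\ge C_1$ and $d\ge C_1^2k$, so all of $\Delta$, $d$ and $d/k$ are large when $C_1$ is. Write $\bar\ell=\bar\ell(\beta)$.

**Drift of one step.** This is a finite-dimensional form of the calculation of Christensen et al. (2005). Let $\kappa=1+\beta$ and $v=\varsigma|\theta|/\sqrt d$. By rotation invariance, the proposed change in $\ell$ is distributed as
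$$
X=-v\zeta_1-\varsigma^2|\zeta|^2/(2d),\qquad \zeta\sim\mathcal N(0,I_d).
$$
The realized change $R$ has mean $\mathbb Ef(X)$, where $f(y)=y\min\{1,e^{\kappa y}\}$ is 1-Lipschitz. Put $b(v)=\mathbb Ef(-v\zeta_1-\varsigma^2/2)$. Then $b$ is 1-Lipschitz, and $|\mathbb ER-b(v)|\le7/\sqrt d$.

The density $n$ of $\mathcal N(-\varsigma^2/2,v^2)$ satisfies $n(-y)=n(y)e^{\varsigma^2y/v^2}$, so
$$
b(v)=\int_0^\infty y\,n(y)\big(1-e^{(\varsigma^2/v^2-\kappa)y}\big)\,dy .
$$
Thus $b(v)$ has the sign of $v-\varsigma/\sqrt\kappa$, which is the sign of $\bar\ell-\ell(\theta)$. Moreover $|v-\varsigma/\sqrt\kappa|\le9|\ell(\theta)-\bar\ell|/d$. We conclude that
$$
-\frac{9(\ell-\bar\ell)_+}d-\frac7{\sqrt d}\le\mathbb ER\le\frac{9(\bar\ell-\ell)_+}d+\frac7{\sqrt d}. \tag{15}
$$
If $|\theta|^2\le2d$, then $|R|\le5|\zeta_1|+5|\zeta|^2/d$. In that case $\mathbb E[R^2e^{|R|}]\le C_0$ for an absolute constant $C_0$, provided $d\ge40$.

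**Part 1 of Condition 1.** Write $\chi=1+w$, with $w=e^{(\ell-x)/\Delta}$. Suppose first that $|\theta|^2\le2d$. Then $\mathbb Ee^{R/\Delta}\le1+\mathbb ER/\Delta+C_0/\Delta^2$. Apply Eq. (15), together with $(\bar\ell-\ell)_+\le8G+(x-\ell)_+$ and $w\,(x-\ell)_+/\Delta\le1$. For $C_1$ large,
$$
P\chi-\chi\le\Big(\frac{79G}{d\Delta}+\frac{C_0}{\Delta^2}+\frac9d\Big)\chi\le\frac\chi k .
$$
Suppose next that $|\theta|^2>2d$. Since $x\ge-0.6d$, we have $\ell-x\le-|\theta|^2/5$. Also $R\le v|\zeta_1|$. For $C_1$ large,
$$
Pw\le2\exp\Big(-\frac{|\theta|^2}{5\Delta}+\frac{9|\theta|^2}{2d\Delta^2}\Big)\le2e^{-\sqrt d/5}\le\frac1k .
$$
Hence $P\chi\le(1+1/k)\chi$ everywhere, and $P^k\chi\le e\chi$.

**Part 2 of Condition 1.** Start in the band, and stop the chain when $\ell$ first differs from its initial value by more than $\Delta$. Before that time, $|\ell-\bar\ell|\le9G$ and $|\theta|^2\le2d$. By Eq. (15), the drift accumulated in $k$ steps has modulus at most $88kG/d\le\Delta/2$. The stopped martingale part has variance at most $C_0k$. By Chebyshev's inequality, the chain stops within $k$ steps with probability at most $4C_0k/\Delta^2\le1/2$. ∎

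**Proof of Theorem 4.**

**Parameters.** Set
$$
\lambda=6\log M,\qquad \Delta=\frac1{130}\sqrt{\frac d\lambda},\qquad J=\lceil6\Delta\rceil,\qquad G=\min\Big\{\frac d{128},\frac{d\Delta}{2C_1k}\Big\}.
$$
If $c$ is small enough, $k\log M\le cd$ implies $\Delta\ge\max\{128,2C_1\}\sqrt k$. Consequently
$$
J\le7\Delta,\qquad G\ge\frac d\Delta=130\sqrt{d\lambda},\qquad z=150\Delta\lambda\le\frac d{16J}, \tag{16}
$$
and the first hypothesis of Lemma 1 holds. Note that $G$ is at least an absolute constant times $D$.

**A barrier.** Define
$$
B(\beta)=\bar\ell(\beta)+G(1-8\beta),\qquad x_j=B(j/J).
$$
Since $d/8\le\bar\ell'\le d/2$, we have $d/16\le B'\le d/2$. Eq. (16) then gives $x_j+z\le x_{j+1}$. It also gives $d/(2J)\le G$ and $z\le G$. Hence $[x_j,x_j+z]$ lies within $8G$ of $\bar\ell(\beta)$ for every $\beta\in[j/J,(j+1)/J]$.

For $0\le j<J$, let $s_j$ be the first iteration $t>t_0$ with $\beta_t\ge j/J$. Put $s_J=T+1$. We claim that, with probability at least $1-1/M$,
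$$
m_{s_j}\le x_j\qquad\text{for all }0\le j\le J. \tag{17}
$$
We use the bounds of Laurent and Massart (2000). For a chi-squared variable $W$ with $d$ degrees of freedom, each of the events $W\le d-2\sqrt{dy}$ and $W\ge d+2\sqrt{dy}+2y$ has probability at most $e^{-y}$.

A prior draw exceeds level $x_0=-d/2+G$ with probability at most $e^{-G^2/d}\le e^{-\lambda}$. So the case $j=0$ fails with probability at most $Me^{-\lambda}$.

On the $\mathcal F_{s_j}$-measurable event $\{m_{s_j}\le x_j,\ s_j<s_{j+1}\}$, Lemma 1 and Theorem 1 show that $m_{s_{j+1}}>x_{j+1}$ has conditional probability at most $7Me^{-\lambda}$. Blocks with $s_j=s_{j+1}$ cannot cause a first failure, and there are at most $M$ other blocks. The total failure probability is at most $8M^2e^{-\lambda}\le1/M$, which proves the claim. From now on we assume Eq. (17).

**Posterior mass.** We have $m_{T+1}\le B(1)=-d/4-7G$. Under $\mathcal P$, the variable $-4\ell$ is chi-squared with $d$ degrees of freedom. Therefore
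$$
\mathcal P(\ell\le m_{T+1})\le\mathbb P(W\ge d+28G)\le e^{-G^2/d}.
$$

**Evidence.** For $s<t$, keeping only the $s$-th term of $\hat S_t$ in Eq. (1) gives
$$
\log\hat{\mathcal Z}_t\le\log\hat{\mathcal Z}_s+(\beta_t-\beta_s)\,m_t+\log M .
$$
Apply this to each pair of distinct consecutive terms $s<t$ in the nondecreasing sequence $1,s_1,\dots,s_{J-1},T$. There are at most $J$ such pairs. For each of them, Eq. (17) gives $m_t\le B(\beta_s)+d/(2J)$. Since $B$ is increasing,
$$
\log\hat{\mathcal Z}_T\le\int_0^1B(\beta)\,d\beta+\frac d{2J}+J\log M .
$$
The integral equals $\log\mathcal Z-3G$. By Eq. (16), each of the other two terms is at most $G$. Thus $\log\hat{\mathcal Z}_T\le\log\mathcal Z-G$. Decreasing $c$ if necessary completes the proof. ∎

### A.4 Exchange Rate

**Lower bound.** Suppose $k\log M\le cd$, with $c$ as in Theorem 4. Then $cD\ge\min\{cd,\sqrt{d\log M}\}\ge\log2$. Hence $\hat{\mathcal Z}_T\le\mathcal Z/2$ with probability at least $1/2$, and the run is not successful.

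**Facts about RWM.** For the upper bounds, take $\varsigma=1$. Let $p=\mathcal N(0,I_d/\kappa)$ with $\kappa\in[1,2]$, let $P$ be its RWM kernel, and put $\mathcal E(h)=p(h(h-Ph))$. We use the following results from Andrieu et al. (2024).

(a) If a Metropolis kernel with proposal $Q$ accepts with probability at least $\alpha_0$ from every point, then
$$
\|P(\theta,\cdot)-P(\theta',\cdot)\|_{\rm TV}\le\|Q(\theta,\cdot)-Q(\theta',\cdot)\|_{\rm TV}+1-\alpha_0
$$
(their Section 1.1).

(b) Suppose $P$ is $p$-reversible and $\|P(\theta,\cdot)-P(\theta',\cdot)\|_{\rm TV}\le1-\epsilon$ whenever $|\theta-\theta'|\le\delta$. Let $I$ be a positive, continuous, concave lower bound on the isoperimetric profile of $p$, symmetric about $1/2$. Then, for $0<v\le1/2$ and nonconstant $h\ge0$ with $4p(h)^2\le v\operatorname{Var}_p(h)$,
$$
\mathcal E(h)\ge\frac{\epsilon^2}{64}\min\Big\{1,\frac{\delta\,I(v/2)}v\Big\}^2\operatorname{Var}_p(h)
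$$
(their Lemmas 6 and 7 and Corollary 16).

(c) For the present target and scale, the spectral gap of $P$ is at least $c/d$ (their Theorem 1).

The operator $P$ is also positive semidefinite. Its accepted part has a kernel proportional to $\min\{p(\theta),p(\theta')\}\,e^{-d|\theta-\theta'|^2/2}$, a product of two positive semidefinite kernels. Its rejected part is multiplication by a nonnegative function.

**Verification of Condition 3.** In the notation of Lemma 1, the acceptance probability is at least $\mathbb E[e^{-|\zeta|^2/d};\zeta_1\le0]\ge1/(2e)>1/6$. Two proposal distributions differ in total variation by at most $\sqrt d\,|\theta-\theta'|/2$. By (a), we may take $\epsilon=1/12$ and $\delta=1/(6\sqrt d)$ in (b).

The Gaussian isoperimetric profile has the required regularity and satisfies $I(v)\ge cv\sqrt{\log(1/v)}$ for $v\le1/2$. Take $v=e^{-\rho}$ with $1\le\rho\le d$. We obtain an absolute constant $c_2>0$ such that, for $h\ge0$,
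$$
p(h^2)\ge(1+4e^\rho)\,p(h)^2\quad\Longrightarrow\quad \mathcal E(h)\ge\frac{c_2\rho}d\,p(h^2).
$$
Positive semidefiniteness gives $p((Ph)^2)\le p(h^2)-\mathcal E(h)$. Since $P$ preserves means and does not increase second moments, iteration gives
$$
p\big((P^kh)^2\big)\le\max\big\{e^{-c_2\rho k/d}\,p(h^2),\ (1+4e^\rho)\,p(|h|)^2\big\}.
$$
This extends to signed $h$ because $|P^kh|\le P^k|h|$. If $k\ge3/c_2$, choose $\rho=\max\{1,3d/(c_2k)\}\le d$. As $e^{-3}<1/8$, Condition 3 holds with $A=1+4e^\rho$.

**Upper bound for PS.** For $k\ge3/c_2$, use the uniform ladder with $T=d+1$. Since $\ell\le0$,
$$
g_t/g_{t-1}\le\mathcal Z_{t-1}/\mathcal Z_t\le e^{(\beta_t-\beta_{t-1})d/2}, \tag{18}
$$
and the right side is $\sqrt e<2$. Theorem 2 gives a successful run with $N=O(A^2d^{12})$. Its budget is at most $d^Ce^{Cd/k}$.

For $k<3/c_2$, take $T=2$. Then $\hat{\mathcal Z}_2$ is the importance sampling estimate from the prior, whose relative variance is at most $2^{d/2}/N$. A budget of order $2^{d/2}$ suffices, and this is again at most $d^Ce^{Cd/k}$.

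**Upper bound for discounted PS.** Take $k=1$. By (c) and positive semidefiniteness, the variance hypothesis of Theorem 3 holds with $\gamma=c/d$. By Eq. (18), the ladder hypothesis holds for any uniform ladder with spacing at most $(1-q)\gamma/d$. So $T=O(d^2/(1-q))$ and $N=O(T^{12})$ give a successful run. ∎
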